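# On the number of small cones needed to approximate a semi-infinite linear program

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many conic constraints of bounded size are needed to describe the feasible region of a semi-infinite linear program (SILP) with accuracy $\varepsilon$, when auxiliary variables are free. All dimensions are fixed and $\varepsilon\to0$.

For the trace-one positive semidefinite matrices of order $n$, and semidefinite blocks of order $k$ with $4\le k<n$, we prove that the answer is $\varepsilon^{-(n-k)/2+o(1)}$. Cuts in the original variables attain this exponent. For $k\ge7$, arbitrary closed convex cones of dimension less than $(k+1)(k+2)/2$ can lower it by at most one.

For a compact feasible region with infinitely differentiable data on a $d$-dimensional cube, we show that $\varepsilon^{-(2d-k)/4-o(1)}$ blocks of order $k$ suffice when $2\le k\le d$. For $k\ge7$, this exponent is optimal in the worst case up to an additive $O(\sqrt k)$, among all closed convex cones of the above dimension.

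**Keywords:** Semi-infinite programming, conic optimization, outer approximation, semidefinite cuts, extended formulations.

## 1 Introduction

This paper compares two ways of replacing infinitely many constraints by finitely many simple ones. The first is to collect valid cuts in the original variables. The second is to introduce auxiliary variables and let a projection produce the cuts. Oskoorouchi, Ghaffari and Terlaky [13] treat conic optimization as semi-infinite linear programming, and propose the first approach as an alternative to the second in mixed integer conic programming.

The model for the second approach is due to Ben-Tal and Nemirovski [2]. It approximates a second-order cone of dimension $n$ with $O(n\log(1/\varepsilon))$ linear inequalities. It does not depend on the objective, so it can be reused throughout a branch-and-bound tree, as in Vielma et al. [17]. We ask how much such a reusable model can save for semidefinite constraints and for general SILP, even when the solver accepts nonlinear cones of bounded size.

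Let the problem be

$$\max\{b^Ty:\ y\in\mathcal F_\Omega\},\qquad \mathcal F_\Omega=\{y\in\mathbb R^m:\ a_\omega^Ty\le c_\omega,\ \omega\in\Omega\},\tag{1}$$

where $\mathcal F_\Omega$ is nonempty and compact. Let $\mathcal F_\Omega^\varepsilon$ be the region with right hand sides $c_\omega+\varepsilon$. An *$\varepsilon$-model with $r$ cones* is a set

$$\mathcal M=\{y:\ \exists u\ \text{ with }\ \Gamma_0(y,u)=0,\ \ \Gamma_i(y,u)\in\mathcal K_i,\ i=1,\dots,r\}\tag{2}$$

such that $\mathcal F_\Omega\subseteq\mathcal M\subseteq\mathcal F^\varepsilon_\Omega$. Here the $\Gamma_i$ are affine maps and the $\mathcal K_i$ are closed convex cones. A *block of order $k$* is a cone of real positive semidefinite matrices of order at most $k$. We do not count equations or auxiliary variables.

Our main example is

$$\mathcal S_n=\{X=X^T:\ \operatorname{tr}X=1,\ \ \omega^TX\omega\ge0\ \text{ for all unit }\omega\in\mathbb R^n\},$$

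where $y$ ranges over the affine space of symmetric trace-one matrices. Its natural cuts are $P^TXP\succeq0$ with $P\in\mathbb R^{n\times k}$. Cuts of this kind are used in the matrix generation method of Oskoorouchi and Goffin [14].

Earlier lower bounds fall into two groups. The first concerns exact models. Fawzi [7] shows that the semidefinite cone of order three has no second-order cone representation. Averkov [1] shows that blocks of order $k<n$ cannot represent the cone of order $n$. Saunderson [15] extends this to cones without long chains of faces. The second group fixes the accuracy and lets $n$ grow. See Braun et al. [5] and Fawzi [8] for polyhedral models, and Song and Parrilo [16] for semidefinite blocks. These results do not give the rate at which a model of a fixed region must grow as $\varepsilon\to0$.

We prove three results on this rate. First, for fixed $4\le k<n$, the least number of blocks of order $k$ in an $\varepsilon$-model of $\mathcal S_n$ is

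$$\varepsilon^{-(n-k)/2+o(1)}.$$

The cuts $P^TXP\succeq0$ attain it. Thus, from order four on, auxiliary variables do not improve the exponent.

Second, no other cones do much better. Let $7\le k<n$, and allow all closed convex cones whose dimension is less than $(k+1)(k+2)/2$, the dimension of the semidefinite cone of order $k+1$. The cones may differ from each other, may depend on $\varepsilon$, and need not be semialgebraic. An $\varepsilon$-model of $\mathcal S_n$ still needs at least

$$\varepsilon^{-(n-k-2)/2+o(1)}$$

of them.

Third, let $\Omega=[0,1]^d$, let the data be infinitely differentiable, and let $2\le k\le d$. Then $\varepsilon^{-(2d-k)/4-o(1)}$ blocks of order $k$ suffice. For $k\ge7$, an instance with quartic data needs at least

$$\varepsilon^{-(2d-k-3\sqrt k-4)/4+o(1)}$$

cones of dimension less than $(k+1)(k+2)/2$. So each unit of block order lowers the exponent by $1/2$ for $\mathcal S_n$, but to leading order only by $1/4$ for the worst smooth SILP.

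The lower bounds start from the factorization principle of Yannakakis [18] and Gouveia et al. [10]. We then measure how much one cone can contribute to slack functions that vanish on a hypersurface. We use the smoothing effect of integration over hypersurfaces, which Klartag and Regev [12] exploit in high dimension. The argument is an induction on scales, in the spirit of Bourgain and Guth [4] and of the high-low method of Guth et al. [11]. Its central step turns nonnegativity and small dimension into an algebraic restriction at each scale. The upper bound for smooth data uses the decomposition of Fefferman and Phong [9].

Section 2 collects technical lemmas, and Section 3 constructs the models. Section 4 bounds the contribution of a single cone. The lower bounds are derived in Section 5.

## 2 Preliminaries

The letter $C$ denotes positive constants that may depend on the fixed dimensions and may change from line to line. We write $f\asymp g$ if $g/C\le f\le Cg$. The measure or cardinality of a set $U$ is $|U|$.

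Every finite dimensional normed space has an *Auerbach basis*. This is a basis of unit vectors in which each coordinate of a vector is bounded in absolute value by its norm.

A *kernel of rank at most $q$* is a function of two arguments of the form $A(\omega)^TB(y)$, with $A(\omega),B(y)\in\mathbb R^q$. The first lemma is a form of the factorization theorem of [10].

**Lemma 1** *Suppose there is an $\varepsilon$-model with $r$ cones of dimension at most $q$, where $q\ge1$. Then $c_\omega+\varepsilon-a_\omega^Ty$ is, on $\Omega\times\mathcal F_\Omega$, a sum of $r+1$ nonnegative kernels of rank at most $q$. If the cones are blocks of order $k$, it is a sum of at most $k^2r+1$ squares of kernels of rank at most $k$.*

**Proof.** Let $Z$ be the set of feasible pairs $(y,u)$ in (2). Replace each $\mathcal K_i$ by its smallest face containing $\Gamma_i(Z)$. A relative interior point of $Z$ is mapped into the relative interior of each of these faces. Conic duality therefore gives, on $Z$,

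$$c_\omega+\varepsilon-a_\omega^Ty=\lambda_0(\omega)+\sum_{i=1}^r\langle\lambda_i(\omega),\Gamma_i(y,u)\rangle,$$

with $\lambda_0\ge0$ and $\lambda_i$ in the dual of the $i$th face. Choose one $u$ for each $y\in\mathcal F_\Omega$. This proves the first claim.

A face of a block is again a block. Write both matrices in each inner product as sums of $k$ positive semidefinite matrices of rank at most one. This gives the second claim. ■

**Lemma 2** *Let $\mathcal W$ be a $q$-dimensional space of bounded functions on a set, and let $\Lambda\ge1$. Then $\{g\in\mathcal W:1\le g\le\Lambda\}$ lies in the cone generated by at most $C(q,\Lambda)$ nonnegative functions.*

**Proof.** Take an Auerbach basis $e_1,\dots,e_q$ for the supremum norm. Then $g=\sum g_ie_i$ with $|g_i|\le\Lambda$. Partition the domain into $C(q,\Lambda)$ sets, on each of which every $e_i$ takes values in an interval $[\alpha_i,\beta_i]$ of length $1/(q\Lambda)$. On such a set,

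$$g=\sum_{g_i\ge0}g_i(e_i-\alpha_i)+\sum_{g_i<0}|g_i|(\beta_i-e_i)+\text{constant}.$$

The two sums total at most one, so the constant is nonnegative. ■

A semialgebraic set has *bounded complexity* if its ambient dimension, and the number and degrees of its defining polynomials, are at most $C$. The coefficients are unrestricted. The following facts are standard; see [6] and [19].

**Lemma 3** *Let $Z$ have bounded complexity and let $\pi$ be a linear map.*

1. *The set $\pi(Z)$ has bounded complexity.*
2. *$Z$ is a union of at most $C$ twice continuously differentiable manifolds of bounded complexity, on each of which $\pi$ has constant rank. The dimension of the image of such a manifold equals that rank.*
3. *If $\dim Z\le s$, then the part of $Z$ in a ball of radius $\rho\ge1$ can be covered by $C\rho^s$ unit balls.*

We also need the double large sieve of Bombieri and Iwaniec [3].

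**Lemma 4** *Let $x$ and $a$ range over finite families in $\mathbb R^j$, with $\|x\|_\infty\le1$ and $\|a\|_\infty\le\Lambda$, where $\Lambda\ge1$. Let $n_1$ count the ordered pairs with $\|x-x'\|_\infty\le1/\Lambda$, and $n_2$ those with $\|a-a'\|_\infty\le1$. If $|\beta_a|\le1$, then*

$$\Big|\sum_{x,a}\beta_a\exp(2\pi i\,a^Tx)\Big|^2\le C\Lambda^jn_1n_2.$$

## 3 Construction of the models

We begin with the model that uses no auxiliary variables.

**Lemma 5** *For $1\le k<n$, there is an $\varepsilon$-model of $\mathcal S_n$ that consists of $O(\varepsilon^{-(n-k)/2})$ cuts $P^TXP\succeq0$ with $P\in\mathbb R^{n\times k}$.*

**Proof.** Consider the subspaces $\{v:v_{k+i}=g_iv_1,\ i=1,\dots,n-k\}$, where $g$ runs through a grid of mesh $\theta/C$ in $[-1,1]^{n-k}$. Add their images under permutations of the coordinates. Every unit vector is within angle $\theta$ of one of these $O(\theta^{k-n})$ subspaces.

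Require $X$ to be positive semidefinite on each subspace. Suppose that $X$ has trace one and smallest eigenvalue $-\sigma<0$. Its largest eigenvalue is at most $1+n\sigma$. A unit vector of a subspace close to the eigenvector of $-\sigma$ gives

$$0\le-\sigma\cos^2\theta+(1+n\sigma)\sin^2\theta.$$

Hence $\sigma\le C\theta^2$ for small $\theta$. Take $\theta=\sqrt\varepsilon/C$. ■

For general SILP we make the following assumption.

**Assumption 1** *The index set is $[0,1]^d$, and $a_\omega$ and $c_\omega$ are infinitely differentiable in $\omega$.*

Fix $k\ge2$. The *cost* of a family of functions is the least $r$ for which there are $\mathbb R^k$-valued functions $A_1,\dots,A_r$ such that every member of the family equals $\sum_iA_i^TX_iA_i$ for some constant matrices $X_i\succeq0$.

The cost is subadditive under unions of families, sums of families, and partitions of the domain. A family as in Lemma 2 has bounded cost. Multiplication by such a family increases the cost by a bounded factor.

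**Lemma 6** *Let $\gamma_d=\max\{2d-k,d\}/4$, $\eta>0$ and $0<\varepsilon\le1$. Consider a family of smooth functions $g\ge\varepsilon$ on $[0,1]^d$. Suppose that it spans a space of bounded dimension, and that its derivatives of each order, including order zero, are uniformly bounded. Then its cost is at most $C\varepsilon^{-\gamma_d-\eta}$, where $C$ depends only on $d,k,\eta$ and these bounds.*

**Proof.** We use induction on $d$, following the decomposition in [9]. The case $d=0$ is trivial. After the substitution $\omega_i=\sin^2(\pi\xi_i/2)$, we may assume that the hypotheses hold on all of $\mathbb R^d$.

*Step 1: subdivision.* Let $C_0$ be a large constant. Starting from the unit cube, subdivide a dyadic cube of side $\rho$ whenever it contains a point with

$$g\le C_0\rho^4\quad\text{and}\quad\|\nabla^2g\|\le C_0\rho^2.$$

The unit cube is subdivided. Since $g\ge\varepsilon$, the process ends with cubes satisfying $\rho^4\ge\varepsilon/C$.

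On a final cube $Q$ with corner $\xi_Q$, put $g_Q(\xi)=\rho^{-4}g(\xi_Q+\rho\xi)$ and $\varepsilon'=\min\{1,\varepsilon/\rho^4\}$. The derivatives of $g_Q$ of order at least four are bounded. Those of orders zero and two are bounded at a point of the parent cube. Nonnegativity bounds the odd part of the cubic Taylor polynomial at that point. Hence all derivatives of $g_Q$ are bounded on bounded sets.

Consider a point of the unit cube with $g_Q(\xi)\le1$. Since $Q$ is final, $\|\nabla^2g_Q(\xi)\|>C_0$. Expanding $g_Q(\xi+v)+g_Q(\xi-v)\ge0$ for unit $v$ bounds the eigenvalues of this Hessian from below, independently of $C_0$. For large $C_0$, its largest eigenvalue therefore exceeds $3$.

*Step 2: completing a square.* Cut the unit cube into subcubes of small constant side $\sigma$. If $g_Q\ge\sigma^2$ on a subcube, Lemma 2 applies there. Otherwise the subcube contains a point with $g_Q<\sigma^2$, and nonnegativity gives $\|\nabla g_Q\|\le C\sigma$ at that point.

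Choose orthonormal coordinates $(x,z)\in\mathbb R^{d-1}\times\mathbb R$, centered at the center of the subcube, in which $\partial_z^2g_Q\ge2$ at that point. They can be taken from a fixed finite list. For a constant $\sigma_0$ and sufficiently small $\sigma$, the box

$$\|x\|_\infty\le\sqrt d\,\sigma,\qquad |z|\le\sigma_0$$

contains the subcube, and on it $\partial_z^2g_Q\ge1$ and $|\partial_zg_Q(x,0)|<\sigma_0$. Thus $g_Q(x,\cdot)$ has an interior minimizer $h(x)$, and

$$g_Q=a(x,z)(z-h(x))^2+g_0(x),\qquad a\asymp1,\quad g_0\ge\varepsilon'.$$

By the implicit function theorem, $a,h,g_0$ have bounded derivatives of every order.

*Step 3: the cost.* Cut the box into $O(\varepsilon'^{-d\eta})$ small boxes of side at most $\varepsilon'^{\eta}/C$. On each, replace $a,h,g_0$ by Taylor polynomials $\tilde a,\tilde h,\tilde g_0$ of degree $\lceil1/\eta\rceil$. The errors are at most a small multiple of $\varepsilon'$. By induction, the functions $\tilde g_0-\varepsilon'/2\ge\varepsilon'/4$ cost $O(\varepsilon'^{-\gamma_{d-1}-\eta})$ on each small box.

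Let $s=\min\{k-2,d-1\}$ and let $\delta$ be a small constant multiple of $\sqrt{\varepsilon'}$. Cut each small box into cells, of width at most $\sqrt\delta/C$ in $x_1,\dots,x_s$ and at most $\delta/C$ in the other $x$-coordinates. The number of cells is

$$O(\varepsilon'^{-(2d-2-s)/4})=O(\varepsilon'^{-\gamma_d}).$$

On a cell, $\tilde h=l+w$, where $l$ is affine in $x_1,\dots,x_s$ and $|w|\le\delta/2$. We have

$$\tilde a\big((z-\tilde h)^2+\delta^2-w^2\big)=\sum_\pm\frac{\tilde a}{2}\Big(1\pm\frac w\delta\Big)(z-l\mp\delta)^2.\tag{3}$$

The weights on the right are covered by Lemma 2. The functions being squared lie in a fixed space of dimension $s+2\le k$. So (3) has bounded cost on each cell.

After we subtract (3) and $\tilde g_0-\varepsilon'/2$ from $g_Q$, the remainder lies between $\varepsilon'/4$ and $\varepsilon'$. It belongs to a space of bounded dimension, so it also has bounded cost on each cell.

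The cost for $Q$ is thus $O(\varepsilon'^{-\gamma_d-(d+1)\eta})$. Sum this over all $\rho^{-d}$ dyadic cubes of each admissible side $\rho$. Since $4\gamma_d\ge d$, the sum is $O(\varepsilon^{-\gamma_d-(d+1)\eta})$. Renaming $\eta$ completes the proof. ■

**Theorem 7** *Let Assumption 1 hold and let $2\le k\le d$. For every $\eta>0$, problem (1) has an $\varepsilon$-model with $O(\varepsilon^{-(2d-k)/4-\eta})$ blocks of order $k$.*

**Proof.** Apply Lemma 6 to the functions $c_\omega+\varepsilon-a_\omega^Ty$, $y\in\mathcal F_\Omega$. Let $\mathcal M$ consist of those $y$ for which there are $X_i\succeq0$ with

$$c_\omega+\varepsilon-a_\omega^Ty=\sum_iA_i(\omega)^TX_iA_i(\omega)\qquad\text{for all }\omega.$$

These equations define an affine subspace, so finitely many of them suffice. By construction $\mathcal F_\Omega\subseteq\mathcal M\subseteq\mathcal F_\Omega^\varepsilon$. ■

## 4 The contribution of a single cone

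Our lower bounds use the slack functions $(z-h(x))^2$, where $x\in\mathbb R^j$, $j\ge1$, and $h$ has degree at most $D\in\{1,2\}$. In this section we bound the mass that nonnegative functions from one small linear space can place near the surfaces $z=h(x)$, while nearly vanishing on them.

Fix $0<\eta<1/2$ and a large integer $L$ depending on $\eta$. Let $R$ be a sufficiently large power of $L$, and put

$$S=\lceil R^\eta\rceil,\qquad G=S^{1/5}.$$

From now on the constants $C$ are independent of $\eta$, $L$ and $R$.

Let $\mathcal H$ consist of the polynomials of degree at most $D$ with $\|\nabla h\|\le1$ on $[0,R]^j$. Their Hessians are $O(1/R)$. Put $J=0$ if $D=1$ and $J=j(j+1)/2$ if $D=2$, and let

$$H(\ell)=\ell^j\max\{1,\ell^2/R\}^J.$$

Below, $Q\subseteq[0,R]^j$ is a cube of side $\ell\ge1$. Distances between polynomials *on $Q$* are taken in the supremum norm. A set is *separated* on $Q$ if these distances are at least one.

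**Assumption 2** *The space $\mathcal V$ consists of bounded measurable functions of $(x,z)$ with bounded support, and $\dim\mathcal V<(k+1)(k+2)/2$. The function $\Phi\ge0$ is integrable. Each $h$ in a finite set $\mathcal B\subset\mathcal H$ is assigned a function $f_h\in\mathcal V$ with*

$$0\le f_h\le C\big(1+(z-h(x))^2\big).$$

*One of the following holds:*

- *(a) $D=1$, $k=1$, and $f_h=\Phi=1_U$ for all $h$, for a single set $U$;*
- *(b) $D=1$ and $k\ge7$;*
- *(c) $D=2$ and $k\ge7$.*

Write $t=z-h(x)$. With all integrals taken over $Q\times\mathbb R$, define

$$M(h)=\int_{|t|\le1}f_h,\qquad N(h)=\int\frac{f_h}{(|t|+1/S)^3},\qquad T(h)=\int_{|t|\le1,\ f_h>\Phi}f_h.$$

We call $h\in\mathcal B$ a *$\Lambda$-valley on $Q$* if

$$M(h)>0,\qquad N(h)\le\Lambda G^3M(h),\qquad T(h)\le\frac{\Lambda}{2G}M(h).$$

A $G$-valley satisfies

$$\int_{|t|\le\tau}f_h\le8\tau^3G^4M(h)\quad(\tau\ge1/S),\qquad\quad M(h)\le2\int_{|t|\le1}\Phi.\tag{4}$$

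For a real function $f$, let $\Delta(f,h)$ be the distance in $L^2[-S,S]$ from the function

$$t\mapsto\int_Qf(x,h(x)+t)\,dx$$

to the polynomials of degree at most $j+1$.

**Lemma 8** *If $h$ ranges over a finite subset of $\mathcal H$ that is separated on $Q$, then*

$$\sum_h\Delta(f,h)^2\le CS^{j+1}H(\ell)\int_{Q\times\mathbb R}f^2.$$

**Proof.** Use coordinates in which $Q$ is the unit cube. The Hessians become $O(\ell^2/R)$. We can therefore split the set into $O(H(\ell)/\ell^j)$ parts, in each of which the Hessians differ by at most one. It suffices to prove the bound for one part, with $\ell^j$ in place of $H(\ell)$.

Let $\psi_h$ be the residual of the orthogonal projection that defines $\Delta(f,h)$, extended by zero outside $[-S,S]$. Then

$$\sum_h\|\psi_h\|^2=\int_{Q\times\mathbb R} f(x,z)\sum_h\psi_h(z-h(x)).\tag{5}$$

Let $\chi\ge0$ be smooth, equal to one on the unit cube, and supported in $(-1,2)^j$. The squared norm of the inner sum in (5) is at most

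$$\ell^j\sum_{h,h'}\int\chi(x)\,\Psi_{hh'}\big(h(x)-h'(x)\big)\,dx,\qquad\Psi_{hh'}(\tau)=\int\psi_h(t)\psi_{h'}(t+\tau)\,dt.$$

The function $\Psi_{hh'}$ is supported in $[-2S,2S]$ and bounded by $\|\psi_h\|\|\psi_{h'}\|$. Its moments of order at most $j+1$ vanish.

Let $u$ be the distance between $h$ and $h'$, and suppose that $u\ge CS$. If the corresponding integral is nonzero, some partial derivative of $h-h'$ has absolute value at least $u/C$ throughout $[-1,2]^j$. A change of variables shows that the image of $\chi\,dx$ under $(h-h')/u$ has a density with bounded derivatives of every order. Expand this density at zero and use the vanishing moments. For every $u$, the integral is then bounded in absolute value by

$$C\min\{1,(S/u)^{j+2}\}\,\|\psi_h\|\|\psi_{h'}\|.$$

For $u\ge1$, at most $Cu^{j+1}$ members of the part are within distance $u$ of a given one. Hence the squared norm is at most $C\ell^jS^{j+1}\sum_h\|\psi_h\|^2$. Apply the Cauchy–Schwarz inequality to (5). ■

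Partition $Q$ into $S^j$ congruent cubes $I$, and put $E(f,h)=\sum_I\Delta(f1_{I\times\mathbb R},h)$. This is a seminorm in $f$. Lemma 8 gives

$$\sum_hE(f,h)^2\le S^CH(\ell)\int_{Q\times\mathbb R}f^2.\tag{6}$$

A valley is *rough* if $E(f_h,h)>M(h)/S$, and *smooth* otherwise.

**Lemma 9** *Let $b_0=0$ in case (a), and $b_0=5$ in cases (b) and (c). Any separated set of rough $G$-valleys on $Q$ satisfies*

$$\sum_hM(h)^2\le S^C\ell^{b_0}H(\ell)\int_{Q\times\mathbb R}\Phi.$$

**Proof.** Case (a) follows directly from (6).

In the other cases, sort the valleys by their value at a corner of $Q$, using intervals of length $\ell S$. For one interval, all the sets $|t|\le S$ over $Q$ lie in a box $Z$ of height $C\ell S$. The boxes of different intervals have bounded overlap. By Assumption 2 and (4),

$$\int_Zf_h^2\le C(\ell S)^2\int_Zf_h\le S^C\ell^5M(h).$$

Apply (6) to an orthonormal basis of the restriction of $\mathcal V$ to $Z$. This gives

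$$\sum_h\frac{E(f_h,h)^2}{\int_Zf_h^2}\le S^CH(\ell).$$

Roughness now yields $\sum_hM(h)\le S^C\ell^5H(\ell)$. Also $M(h)\le2\int_Z\Phi$ by (4). Multiply these bounds and sum over the intervals. ■

Smooth valleys lead, in the limit, to the following exact problem.

**Lemma 10** *Let $D'\in\{1,2\}$, with $k\ge7$ if $D'=2$. Let $g_i$ be finitely many polynomials of degree at most $D'$, and let $\mu_i$ be probability measures on $[0,1]^j$. Suppose that the measures $(\zeta-g_i(x))^2\,\mu_i(dx)\,d\zeta$ span a space $\mathcal W$ of dimension less than $(k+1)(k+2)/2$.*

*Then the indices can be divided into classes $\nu=0,1,\dots,C$ with the following properties.*

1. *The $g_i$ of class $\nu$ lie in a set of bounded complexity that has codimension at least $\nu$ among the polynomials of degree at most $D'$.*
2. *Each $\mu_i$ of class $\nu$ is supported on a set of bounded complexity. Its dimension is at most $\nu+k-2$ if $D'=1$, and at most $\nu+3\sqrt k-1$ if $D'=2$.*

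**Proof.** An element $w\in\mathcal W$ is a quadratic polynomial in $\zeta$ whose coefficients are signed measures. Let $\alpha(w)$ be the coefficient of $\zeta^2$, and define

$$Z=\{(g,w):\ \deg g\le D',\ \ w\in\mathcal W,\ \ w=(\zeta-g)^2\alpha(w)\}.$$

Testing against continuous functions describes $Z$ by equations of degree at most three in a bounded number of variables. A bounded number of these equations span the rest, so $Z$ has bounded complexity.

Apply Lemma 3 to the projection $(g,w)\mapsto g$. For each $i$, choose a manifold containing the point $(g_i,(\zeta-g_i)^2\mu_i)$. Let its class $\nu$ be the codimension of the image of that manifold. This proves the first property.

Fix one of these points, with data $g,\mu$ and class $\nu$. Parametrize the manifold near it by $(g(\tau),w(\tau))$, and write $g_a=\partial g/\partial\tau_a$ at the point. The span $\mathcal T$ of the $g_a$ has codimension $\nu$. Let $\mathcal T^2$ be the span of their pairwise products.

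The derivatives of $w$ lie in $\mathcal W$. With $t=\zeta-g(x)$, they have the form

$$w=t^2\mu,\qquad\partial_aw=-2t\,g_a\mu+t^2(\cdots),\qquad\partial_a\partial_bw=2g_ag_b\mu+t(\cdots).$$

Comparing powers of $t$, we obtain

$$\dim\mathcal W\ge1+\dim(\mathcal T\mu)+\dim(\mathcal T^2\mu).\tag{7}$$

Let $X$ be the common zero set of the polynomials of degree at most $2D'$ that vanish on the support of $\mu$. It contains that support and has bounded complexity. Let $s=\dim X$. Some projection of $X$ on $s$ coordinates, say $x_1,\dots,x_s$, has nonempty interior. Hence $p\mu\ne0$ for every nonzero polynomial $p$ of degree at most $2D'$ in these coordinates.

Suppose $D'=1$. Then $\mathcal T$ contains at least $s+1-\nu$ linearly independent affine functions of $x_1,\dots,x_s$. The pairwise products of independent affine functions are independent. If $s+1-\nu\ge k$, then (7) gives $\dim\mathcal W\ge1+k+k(k+1)/2$, a contradiction. Thus $s\le\nu+k-2$.

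Suppose $D'=2$ and $s>\nu$. The quadratic forms in $x_1,\dots,x_s$ that belong to $\mathcal T$ have codimension at most $\nu$ among all such forms. For a fixed monomial order, at most $\nu$ quadratic monomials fail to occur as their leading monomials. Delete one variable from each missing monomial. At least $s-\nu$ variables remain, and every quartic monomial in them leads a product of two of these forms. By (7),

$$\frac{(s-\nu)^4}{24}\le\frac{k(k+3)}2.$$

For $k\ge7$ this gives $s-\nu\le3\sqrt k-1$. ■

Call $Q$ *flat* if $D=1$ or $\ell\le\sqrt R/S$, and *curved* otherwise. Put $D'=1$ for flat cubes and $D'=2$ for curved cubes. Define

$$\beta(\ell)=\begin{cases}j&\text{in case (a),}\\ j+k-2&\text{for flat cubes in cases (b) and (c),}\\ j+2J+3\sqrt k&\text{for curved cubes.}\end{cases}$$

The *children* of $Q$ are its $L^j$ subcubes of side $\ell/L$.

**Lemma 11** *Let $R$ be sufficiently large. Consider a separated set of smooth $G$-valleys on $Q$, of diameter at most $2L^{D'}$. It can be divided into at most $C$ classes, and each member $h$ can be given a set $\mathcal X(h)$ of children, so that the following hold.*

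1. *The children in $\mathcal X(h)$ carry at least $3/4$ of $M(h)$.*
2. *For each $h$, there are at most $CL^{\beta(\ell)}$ pairs $(Q',h')$ such that $Q'\in\mathcal X(h)$, $h'$ is in the class of $h$, and $|h-h'|\le2$ on $Q'$.*

**Proof.** Fix $L$ and $\eta$, and take any sequence of such sets with $R\to\infty$. It suffices to prove the conclusion along a subsequence, with $C$ independent of the sequence.

Rescale $Q$ to the unit cube. The cardinalities are bounded in terms of $L$, so we may assume that they are constant, and that $D'$ is constant. Label the members and fix one of them, $h_0$. We may assume that each $h-h_0$ converges to a polynomial $g_h$. These limits are separated. They have degree at most $D'$, because the rescaled Hessians on flat cubes tend to zero.

*Step 1: the limit measures.* Let $m_h$ be the measure $f_h(x,h(x)+t)\,dx\,dt/M(h)$, transported to $[0,1]^j\times\mathbb R$. Let $0\le\psi\le1$ be constant on each of the $S^j$ cubes $I$, and let $F(t)$ be the $t$-marginal density of $\psi\,m_h$. Since $h$ is smooth, there is a polynomial $P$ of degree at most $j+1$ with

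$$\|F-P\|_{L^2[-S,S]}\le1/S.$$

We draw three conclusions about $P$.

- Its coefficients are bounded, since $\int_{-1}^1F\le1$.
- By (4) with $\tau=S$, its coefficient of $t^i$ is $O(G^4S^{2-i})$. This tends to zero for $i\ge3$.
- By (4) with $\tau=1/S$, its mean on $[-1/S,1/S]$ is $O(G^4S^{-2}+S^{-1/2})$. This also tends to zero.

Every limit of $P$ is nonnegative, because $F\ge0$. It has degree at most two and vanishes at zero, so it is a multiple of $t^2$.

Taking $\psi=1$ shows that the measures $m_h$ are locally bounded. Pass to a subsequence on which they converge against continuous functions of compact support. A continuous $\psi$ can be approximated uniformly by the above step functions. Hence the limit is

$$\tfrac32t^2\,\mu_h(dx)\,dt$$

for a probability measure $\mu_h$. The $x$-marginal of $m_h$ on $|t|\le1$ converges weakly to $\mu_h$.

In the common coordinate $\zeta=z-h_0(x)$, the measures span a space of dimension at most $\dim\mathcal V$. So do their limits $\tfrac32(\zeta-g_h)^2\mu_h(dx)\,d\zeta$. Take the classes from Lemma 10. Let $\mathcal X(h)$ consist of the closed children that meet the support of $\mu_h$. Weak convergence gives the first property far enough along the subsequence.

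For the second property, fix $h$ of class $\nu$. It suffices to count the pairs with $|g_{h'}-g_h|\le3$ on $Q'$.

*Step 2: curved cubes.* Fix $Q'$ and expand $g_{h'}-g_h$ at its center. The constant coefficient is $O(1)$, the linear ones are $O(L)$, and the quadratic ones are $O(L^2)$. The nonconstant coefficients lie in a set of bounded complexity and codimension at least $\nu-1$.

Cut their range into cubes of side $L$ and apply Lemma 3. This leaves at most $CL^{j+2J-\nu+1}$ choices of $h'$. There are at most $CL^{\nu+3\sqrt k-1}$ choices of $Q'$. The product is $CL^{\beta(\ell)}$.

*Step 3: flat cubes.* Put $s=\nu+k-2$ and $v=j+1-\nu$. By Lemma 3 there are at most $CL^s$ choices of $Q'$ and $CL^v$ choices of $h'$. In case (a) we have $s+v=j$, and we are done.

For $k\ge7$ we must save one more factor $L$. Let $x$ range over the centers of the cubes in $\mathcal X(h)$, and let $g$ range over the differences $g_{h'}-g_h$ within the class. The coefficients of $g$ are $O(L)$.

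Let $1/L\le\rho\le1$. By Lemma 3, a ball of radius $\rho$ contains at most $C(L\rho)^s$ of the centers. A ball of radius $L\rho$ contains the slopes of at most $C\rho^{-1}(L\rho)^v$ of the functions $g$. The factor $\rho^{-1}$ accounts for their constant terms.

For $1/L\le|\lambda|\le1$, apply Lemma 4 to the centers and to $\lambda$ times the slopes. With $\rho=1/(L|\lambda|)$, it gives

$$\Big|\sum_{x,g}\exp(2\pi i\lambda g(x))\Big|\le CL^{s+v}\rho^{(s+v-1-j)/2}=CL^{s+v}(L|\lambda|)^{-(k-2)/2}.$$

For $|\lambda|\le1/L$, the sum is at most $CL^{s+v}$ in absolute value.

The indicator of $[-3,3]$ has a nonnegative majorant whose Fourier transform is bounded and supported in $[-1,1]$. The number of pairs with $|g(x)|\le3$ is therefore at most a constant times the integral of these bounds over $|\lambda|\le1$. Since $(k-2)/2>1$, this is at most $CL^{s+v-1}=CL^{j+k-2}$. ■

The estimate for a single cone follows by combining the rough and the smooth cases.

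**Theorem 12** *Let Assumption 2 hold. Put $e=0$ in case (a), $e=k-2$ in case (b), and $e=(k-2+3\sqrt k)/2$ in case (c). Let $L$, and then $R$, be sufficiently large. If $\mathcal B$ is a separated set of $1$-valleys on $[0,R]^j$, then*

$$\sum_{h\in\mathcal B}M(h)^2\le R^{j+J+e+C\eta}\int\Phi.$$

**Proof.** For $\ell=1,L,\dots,R$, put $\Lambda_\ell=8^{\log_L(R/\ell)}$. For large $L$ we have $\Lambda_\ell\le G$. Let $A(\ell)$ be the least constant such that

$$\sum_hM(h)^2\le A(\ell)\int_{Q\times\mathbb R}\Phi$$

for every cube $Q$ of side $\ell$ and every separated set of $\Lambda_\ell$-valleys on $Q$.

If $\ell=1$, then $M(h)\le C$, and each point lies in at most $C$ of the sets $|t|\le1$. By (4), $A(1)\le C$.

Let $\ell\ge L$. Write $M_{Q'}(h)$ for the mass on a child $Q'$. Call $Q'$ *good* for $h$ if $h$ is an $8\Lambda_\ell$-valley on $Q'$. The quantities $M,N,T$ are additive over the children. So the children that are not good carry at most $M(h)/8+M(h)/8$.

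For each child $Q'$, arrange the valleys for which it is good in *clusters*, as follows. Select a remaining valley with largest $M_{Q'}$, and call it a leader. Remove it, together with all remaining valleys at distance less than one from it on $Q'$. Repeat until none remain. The leaders are separated on $Q'$, so

$$\sum_{\text{leaders}}M_{Q'}(h)^2\le A(\ell/L)\int_{Q'\times\mathbb R}\Phi.\tag{8}$$

Next divide the smooth valleys into groups, by assigning each to a nearest point of a maximal subset with mutual distances at least $L^{D'}$ on $Q$. Divide each group into the classes of Lemma 11. A cluster has diameter at most $CL^{D'}$ on $Q$. It therefore meets at most $C$ groups, and at most $C$ classes in all.

For a smooth valley $h$ and a good child $Q'\in\mathcal X(h)$, let $n(Q',h)$ count the members of the class of $h$ in the cluster of $h$ on $Q'$. These children carry at least $M(h)/2$. Summing over them, the Cauchy–Schwarz inequality and Lemma 11 give

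$$M(h)^2\le4\sum_{Q'}n(Q',h)\sum_{Q'}\frac{M_{Q'}(h)^2}{n(Q',h)}\le CL^{\beta(\ell)}\sum_{Q'}\frac{M_{Q'}(h)^2}{n(Q',h)}.$$

When we sum over $h$, each cluster contributes to the last sum at most $C$ times the squared mass of its leader. By (8) and Lemma 9,

$$A(\ell)\le CL^{\beta(\ell)}A(\ell/L)+S^C\ell^{b_0}H(\ell).$$

From $\ell/L$ to $\ell$, the quantity $\ell^{b_0}H(\ell)$ grows by a factor of at most $L^{\beta(\ell)}$. In cases (b) and (c) this uses $k\ge7$. Hence

$$A(R)\le S^CC^{\log_LR}\prod_{\ell=L,L^2,\dots,R}L^{\beta(\ell)}.$$

For large $L$ we have $C^{\log_LR}\le R^\eta$. In cases (a) and (b) the product is $R^{j+e}$. In case (c) it is at most

$$(\sqrt R)^{j+k-2}(LS\sqrt R)^{j+2J+3\sqrt k}\le R^{j+J+e+C\eta}.\qquad■$$

## 5 Complexity analysis

We use two instances. The first is $\mathcal S_n$, with $j=n-2$ and $D=1$. The second is

$$\mathcal Q_d=\Big\{g:\ \deg g\le4,\ \ \int_{[0,1]^d}g=1,\ \ g(\omega)\ge0\ \text{ for all }\omega\in[0,1]^d\Big\},$$

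with $j=d-1$ and $D=2$. It is a compact region in the affine space of polynomials of degree at most four with integral one, and it satisfies Assumption 1.

Given $\varepsilon$, let $R$ be the largest power of $L$ with $(RS)^{-2}\ge\varepsilon$. Then

$$R=\varepsilon^{-1/(2+2\eta)+o(1)}.\tag{9}$$

Let $\mathcal D=[0,R]^j\times[-2R,2R]$. Let $\mathcal B_0$ be a maximal separated subset of the $h\in\mathcal H$ with $|h|\le R$ on $[0,R]^j$. A volume count gives $|\mathcal B_0|\asymp R^{j+J+1}$.

For $\mathcal S_n$, associate with $(x,z)\in\mathcal D$ the unit vector proportional to $(x/R,z/R,1)$. Associate with $h(x)=a^Tx+a_0$ the matrix $vv^T$, where $v$ is the unit vector proportional to $(-a,1,-a_0/R)$. For $\mathcal Q_d$, map $\mathcal D$ affinely onto the unit cube, and associate with $h$ the normalized polynomial $(z-h(x))^2$. In both cases the slack is comparable to $R^{-2}(z-h(x))^2$.

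Suppose there is an $\varepsilon$-model with $r$ cones. We may assume $r\le R^j$, since otherwise the lower bounds below already hold. Multiply the decomposition in Lemma 1 by $R^2$ and add the constant $S^{-2}$. We obtain at most $Cr$ nonnegative kernels with

$$\sum_iK_i(x,z;h)\asymp(z-h(x))^2+S^{-2}\qquad\text{on }\mathcal D\times\mathcal B_0.\tag{10}$$

They have the structure stated in Lemma 1.

On each cell of a grid of mesh $1/S$ in $\mathcal D$, replace every kernel by its value at the center of the cell. This preserves the structure and (10), and makes the kernels measurable. Extend them by zero outside $\mathcal D$.

Let $M_i(h)$ and $N_i(h)$ be the quantities of Section 4 for $K_i(\cdot\,;h)$ on $[0,R]^j$. Call $h$ *active* for $i$ if $M_i(h)\ge R^{-j-2}$ and $N_i(h)\le GM_i(h)$.

**Lemma 13** *For any family of at most $R^{j+1}$ nonnegative measurable kernels satisfying (10),*

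$$\sum_i\ \sum_{h\text{ active for }i}M_i(h)\ge R^j|\mathcal B_0|/C.$$

**Proof.** For each $h$, (10) gives $\sum_iM_i(h)\ge R^j/C$ and $\sum_iN_i(h)\le CR^j\log R$. The indices for which $h$ is not active carry mass at most $R^{-1}+CR^j(\log R)/G=o(R^j)$. ■

**Theorem 14** *Let $k\ge7$, and consider models whose cones are arbitrary closed convex cones of dimension less than $(k+1)(k+2)/2$. As $\varepsilon\to0$, with the dimensions fixed:*

1. *For $n>k$, every $\varepsilon$-model of $\mathcal S_n$ has at least $\varepsilon^{-(n-k-2)/2+o(1)}$ cones.*
2. *For $d\ge k$, every $\varepsilon$-model of $\mathcal Q_d$ has at least $\varepsilon^{-(2d-k-3\sqrt k-4)/4+o(1)}$ cones.*

**Proof.** Fix $i$, and let $\mathcal V$ be the span of the functions $f_h=K_i(\cdot\,;h)$. Take an Auerbach basis of $\mathcal V$ in $L^1$, and let $\Phi_0$ be the sum of the absolute values of its members. Then $\int\Phi_0\le C$ and $f_h\le\|f_h\|_1\Phi_0$.

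Divide the active $h$ into $O(\log R)$ sets $Y$, on each of which $W/2<\|f_h\|_1\le W$ for some $W$. With $\Phi=W\Phi_0$, all members of $Y$ are $1$-valleys. Theorem 12 gives

$$\sum_{h\in Y}M_i(h)\le\big(R^{j+J+e+C\eta}\,W|Y|\big)^{1/2}.$$

By (10), the sum of $W|Y|$ over all $i$ and $Y$ is at most $CR^{j+3}|\mathcal B_0|$. Lemma 13 and the Cauchy–Schwarz inequality now give

$$R^{2j}|\mathcal B_0|^2\le r\,R^{j+J+e+C\eta}\,R^{j+3}|\mathcal B_0|.$$

Thus $r\ge R^{j-2-e-C\eta}$. Insert $e$ from case (b) or case (c), and use (9). The result follows because $\eta$ is arbitrary. ■

For semidefinite blocks we can close the remaining gap. This is our main theorem.

**Theorem 15** *Fix $4\le k<n$. As $\varepsilon\to0$, the least number of blocks of order $k$ in an $\varepsilon$-model of $\mathcal S_n$ is*

$$\varepsilon^{-(n-k)/2+o(1)}.$$

*The exponent is attained without auxiliary variables.*

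**Proof.** Lemma 5 gives the upper bound. For the lower bound, put $\kappa=k-2$. Let $\theta=\kappa$ if $\kappa\le4$, and $\theta=2$ if $\kappa\ge5$. Write $\xi=(x,z)$. By Lemma 1, we may take $K_i=\varphi_i^2$ in (10), where

$$\varphi_i(\xi;h)=A_i(\xi)^TB_i(h),\qquad A_i(\xi),B_i(h)\in\mathbb R^k.$$

*Step 1: normalization.* Let the coordinates of $A_i$ be an Auerbach basis in $L^\theta$ of the span of the functions $\varphi_i(\cdot\,;h)$, padded with zeros. Then $\int\|A_i\|^\theta\le C$ and $\|B_i(h)\|^\theta\le C\int|\varphi_i(\cdot\,;h)|^\theta$. Since $\theta\ge2$, (10) gives $\sum_i|\varphi_i|^\theta\le CR^\theta$. Therefore

$$\sum_i\Big(\int\|A_i\|^\theta\Big)\sum_h\|B_i(h)\|^\theta\le CR^{2j+2+\theta}.\tag{11}$$

Both $\|A_i\|$ and $\|B_i\|$ are at most $R^C$; for $A_i$ we use that it is constant on the grid cells. Discard the part of $K_i$ where either norm is below a sufficiently small fixed power of $R$. This preserves (10).

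Split the rest according to the dyadic values of the two norms. We obtain $O(r\log^2R)$ *pieces*, which satisfy (10) and to which Lemma 13 applies. After scaling, a piece has the form

$$f_h=1_U\,\varphi^2\quad(h\in Y),\qquad\varphi=A^TB(h),$$

where $1/2<\|A\|\le1$ on $U$ and $W/2<\|B\|\le W$ on $Y$. By (11),

$$\sum_{\text{pieces}}(W/R)^\theta\,|U||Y|\le CR^{2j+2}.\tag{12}$$

We will show that every piece satisfies

$$\sum_{h\text{ active}}M(h)^2\le R^{j+\kappa+C\eta}(W/R)^\theta|U|.\tag{13}$$

*Step 2: one level of $\varphi$.* For a power of two $\lambda$, let $M_\lambda(h)$ be the part of $M(h)$ on which $\lambda<|\varphi|\le2\lambda$. Let $Y_\lambda$ consist of the active $h$ with $M_\lambda(h)\ge G^{-3/2}M(h)$. If $Y_\lambda$ is nonempty, then $\lambda\le W$, and $\lambda\le C$ by (10).

Take a maximal set of unit vectors $u\in\mathbb R^k$ with mutual distances at least $\lambda/(8W)$, and define

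$$U_u=\Big\{\xi\in U:\ \frac{\lambda}{2W}\le|A(\xi)^Tu|\le\frac{5\lambda}{W}\Big\}.$$

For fixed $\xi$, the vectors $u$ with $\xi\in U_u$ lie in a band of width $O(\lambda/W)$ around an equator of the sphere. Hence

$$\sum_u|U_u|\le C(W/\lambda)^{\kappa}|U|.$$

Assign each $h\in Y_\lambda$ to a vector $u$ nearest to $B(h)/\|B(h)\|$. Then $U_u$ contains all points of $U$ with $\lambda<|\varphi|\le2\lambda$, and $|\varphi|\ge3\lambda/16$ on $U_u$. Let $M'(h)$ and $N'(h)$ be the quantities of Section 4 for the function $1_{U_u}$. We obtain $M_\lambda(h)\le4\lambda^2M'(h)$ and

$$N'(h)\le C\lambda^{-2}N(h)\le CG^{5/2}M'(h)\le G^3M'(h).$$

So Theorem 12(a) applies to the $h$ assigned to each $u$. Summing over $u$ gives

$$\sum_{h\in Y_\lambda}M(h)^2\le R^{j+C\eta}\,\lambda^4(W/\lambda)^\kappa\,|U|.\tag{14}$$

*Step 3: the case $\kappa\le4$.* For active $h$, the levels $\lambda<R^{-j-2}$ carry only $o(M(h))$. There are $O(\log R)$ other levels $\lambda\le C$. Thus every active $h$ belongs to $Y_\lambda$ for one of them. Since $\lambda^{4-\kappa}\le C$, summing (14) proves (13).

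*Step 4: the case $\kappa\ge5$.* Put $\Phi=(W/R)^21_U$. The functions $f_h$ lie in a space of dimension at most $k(k+1)/2$. The active $h$ with $T(h)\le M(h)/(2G)$ are $1$-valleys, and Theorem 12(b) gives the bound (13) for them.

For every other active $h$, more than $M(h)/(2G)$ of its mass lies where $|\varphi|>W/R$. Hence $h\in Y_\lambda$ for one of the $O(\log R)$ levels with $W/(2R)\le\lambda\le W$. For such a level,

$$\lambda^4(W/\lambda)^\kappa=\lambda^2W^2(W/\lambda)^{\kappa-2}\le CR^\kappa(W/R)^2.$$

Summing (14) completes the proof of (13).

*Step 5: counting the pieces.* By (13), the total active mass of a piece is at most

$$\big(R^{j+\kappa+C\eta}(W/R)^\theta|U||Y|\big)^{1/2}.$$

Lemma 13, the Cauchy–Schwarz inequality and (12) give

$$R^{4j+2}\le r\,R^{j+\kappa+C\eta}\,R^{2j+2}.$$

Thus $r\ge R^{j-\kappa-C\eta}=R^{n-k-C\eta}$. The theorem follows from (9), because $\eta$ is arbitrary. ■

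## 6 Conclusions

We determined the exponent of the number of blocks of order $k\ge4$ needed to approximate the trace-one semidefinite matrices of any fixed larger order. Ordinary semidefinite cuts already attain it. For $k\ge7$, replacing the blocks by arbitrary closed convex cones of the same dimension gains at most one in the exponent. For smooth SILP with $7\le k\le d$, we located the worst-case exponent at $(2d-k)/4$ up to an additive $O(\sqrt k)$.

The lower bounds apply to models of the whole feasible region. They do not apply to a method such as that of [13], which generates constraints for one objective at a time. They give a reason to use such methods: for the instances considered here, once $n$ or $d$ is large compared with the dimension of the cones, no reusable model has size polylogarithmic in $1/\varepsilon$.

We have not closed the gap of one for arbitrary cones, or the gap of order $\sqrt k$ for smooth data. For blocks of order at most three, Theorem 15 gives only the lower bound inherited from order four. Because Lemma 11 uses compactness, the $o(1)$ terms in the lower bounds are not explicit.
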